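# On the width needed by off-policy TD and Q-learning with arbitrary random neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard random matrix model of Temporal Difference (TD) learning uses features with independent entries. In a neural network only the neurons are independent, and the values of one neuron at different states can be strongly dependent. We ask how many such neurons off-policy TD and Q-learning need, without a target network, to inherit the stability of their infinite-width limit. We prove a bound that holds for every bounded law of the neurons. For nearly diagonal kernels, such as those of high-frequency Fourier features, Q-learning converges at width $\tilde O(n^{3/2})$ on any Markov Decision Process with $n$ state-action pairs, for a fixed horizon and sampling imbalance. Perturbing the kernel requires $n^2$. The exponent $3/2$ is optimal, and the example that attains it shows that the stability of TD is not universal across features with the same kernel. Under $\epsilon$-greedy sampling the optimal exponent becomes $2$.

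## 1 Introduction

In supervised learning, a model with enough random features behaves like its infinite-width kernel, and its features can often be replaced by a matrix with independent entries. Whether value-based Reinforcement Learning admits the same simplifications is much less clear. Off-policy bootstrapping can diverge (Baird, 1995), even when the model can represent every value function (Xiao et al., 2022; Che et al., 2024).

Thomas (2022) studied off-policy TD as a function of the number of parameters, with independent entries and an asymptotically rank-one transition matrix. That work left open general transitions, non-asymptotic bounds, neural networks and control. Brellmann et al. (2024) treated nonlinear random features, but for on-policy LSTD.

Existing convergence guarantees for Q-learning are mainly of three kinds. Some modify the algorithm (Che et al., 2024; Wang, 2026). Some tie the behavior policy to the greedy policies (Melo et al., 2008; Cai et al., 2019). Others assume that the finite-width update is a contraction (Achiam et al., 2019; Lee & Lim, 2026). For random sign features on $n$ state-action pairs, the criterion of Achiam et al. (2019) needs a width of order $n^2$.

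Our contributions are as follows. **1)** For every bounded law of the neurons and every stable limiting kernel, we bound the width at which Q-learning converges from all initializations. **2)** For nearly diagonal kernels this width is $\tilde O(n^{3/2})$ on every MDP, and the result covers the sampled algorithm and lazily trained two-layer networks. **3)** We construct features whose kernel is a multiple of the identity and for which TD diverges up to a width of order $n^{3/2}$, on a chain where independent entries are stable at linear width. **4)** We show that the exponent is exactly $2$ when the sampling may depend on the current values.

## 2 Background

### 2.1 Value estimation and control

**Definition:** Consider a Markov Decision Process (MDP) with $n\ge2$ state-action pairs, discount $\gamma\in(0,1)$ and horizon $H=1/(1-\gamma)$. The optimal value $q^*$ is the fixed point of

$$\mathcal Tq(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}q(s',a').$$

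We write $P^\pi$ for the transition matrix between pairs under a policy $\pi$. Pairs are sampled from a positive distribution $\xi$. We set $\Xi=\mathrm{diag}(\xi)$ and $\kappa=\xi_{\max}/\xi_{\min}$.

**Linear Q-learning:** Let $q_t=\Phi\theta_t$. Q-learning draws $(s,a)\sim\xi$ and $s'\sim P(\cdot|s,a)$ independently of the past, and sets

$$\theta_{t+1}=\theta_t+\eta_t\big(r(s,a)+\gamma\max_{a'}q_t(s',a')-q_t(s,a)\big)\Phi^\top e_{(s,a)}.\tag{1}$$

Its mean flow depends on the features only through the kernel $K=\Phi\Phi^\top$:

$$\dot q=KD(\mathcal Tq-q),\qquad D=\eta\,\Xi.\tag{2}$$

Here $\eta>0$ only fixes the unit of time. Off-policy TD(0) for a policy $\pi$ is the special case of a one-action MDP with transition matrix $P^\pi$.

### 2.2 Random neurons

A model of width $p$ has kernel $K=\frac1p\sum_{k=1}^pK_k$. The $K_k$ are i.i.d. positive semidefinite matrices, drawn after the MDP and $\xi$ are fixed. For random features, $K_k=\phi_k\phi_k^\top$, where $\phi_k\in\mathbb R^n$ lists the values of neuron $k$. For the tangent kernel of a two-layer network, $K_k$ is the Gram matrix of the gradients of neuron $k$. We assume that, almost surely,

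$$(K_k)_{ii}\le1,\qquad \Sigma:=\mathbb EK_k\succ0,\qquad K_k\preceq d\,\Sigma.\tag{3}$$

The last condition always holds with $d=n/\lambda_{\min}(\Sigma)$. No independence across states is assumed. The infinite-width model has features $\Psi=\Sigma^{1/2}$.

We call $\Sigma$ *nearly diagonal* if $\|\Sigma/\sigma-I\|_{\infty\to\infty}\le1/(8H)$ for some $\sigma\in(0,1]$.

*Example.* Embed the pairs as points $z_i$ in any dimension, at mutual distance at least $\Delta$. Fourier features (Rahimi & Recht, 2007) are $\cos(\omega^\top z_i+b)$, with $\omega\sim\mathcal N(0,s^2I)$ and a uniform phase $b$. Their kernel is $\frac12e^{-s^2\|z_i-z_j\|^2/2}$. It is nearly diagonal with $\sigma=1/2$ once $s\ge\sqrt{2\log(8nH)}/\Delta$. Yang et al. (2022) observed empirically that Fourier features allow one to remove the target network.

### 2.3 Concentration inequalities

Throughout, $C$ is an absolute constant that may change between occurrences. The sets $B_2$ and $B_\infty$ are the unit balls of $\mathbb R^n$, and $\|\cdot\|$ is the spectral norm. We use three standard facts.

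**(C1)** Let $A_1,\dots,A_m$ be i.i.d. positive semidefinite $n\times n$ matrices with $\|A_k\|\le d$ and $\|\mathbb EA_k\|\le2$. If $\log 2n\le t\le m/d$, their average is within $C\sqrt{dt/m}$ of its mean with probability at least $1-e^{-t}$ (Tropp, 2012).

**(C2)** Let $\phi_1,\dots,\phi_p\in\mathbb R^n$ be independent, centered and isotropic, with sub-Gaussian norm at most an absolute constant. If $p\ge n$, then $\|\frac1p\sum_k\phi_k\phi_k^\top-I\|\le C\sqrt{n/p}$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.6.1).

**(C3)** Suppose a martingale starts at $0$, has increments bounded by $c$, and has total conditional variance at most $s^2$. Then it exceeds $t$ with probability at most $\exp(-t^2/(2s^2+2ct/3))$ (Freedman, 1975). Hence the largest absolute value of $n$ such martingales has mean at most $C(s\sqrt{\log2n}+c\log2n)$.

## 3 Stability: from infinite to finite width

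### 3.1 Stable kernels

We measure the stability of the infinite-width model by its response to errors in the targets.

**Definition 1** (Stable kernel). *Let $\Lambda\ge1\ge\mu>0$. The kernel $\Sigma$ is $(\Lambda,\mu)$-stable if the following holds for all measurable policies $\pi_t$ and errors $e(t)$. Whenever*

$$\dot v=\Psi D\big((\gamma P^{\pi_t}-I)\Psi v+e\big),\qquad\|\Psi v(0)\|_\infty\le1,\qquad\|e(t)\|_\infty\le e^{-\mu t},$$

*we have $\|v(t)\|_2,\|\dot v(t)\|_2\le\Lambda e^{-\mu t}$ for almost all $t$.*

For policy evaluation, such constants exist as soon as infinite-width TD is asymptotically stable. For control, this is a quantitative form of the switching condition of Lee & Lim (2026), imposed only on the limit.

**Lemma 3.1.** *Let $\Sigma$ be nearly diagonal and take $\eta=1/(\sigma\xi_{\max})$. On every MDP, $\Sigma$ is stable with $\Lambda=13H\sqrt{n/\sigma}$ and $\mu=1/(4\kappa H)$. One may take $d=2n/\sigma$.*

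### 3.2 The width that preserves stability

Set $v=\Psi K^{-1}(q-q^*)$. Then

$$q-q^*=\Psi v+Ev,\qquad\dot v=\Psi D(\mathcal Tq-q),\qquad E=(K-\Sigma)\Psi^{-1}.\tag{4}$$

The finite model is therefore the infinite one, with its predictions read with an error $Ev$. By (C1), $\|Ev\|_\infty\lesssim\sqrt{d/p}\,\|v\|_2$ up to logarithms. The small-gain argument (Zames, 1966) then requires $p\gtrsim\Lambda^2d$. Our main result replaces $d$ by $\sqrt d$ in this product.

**Theorem 3.2** (Finite-width stability). *Assume (3) and that $\Sigma$ is $(\Lambda,\mu)$-stable. Let $\delta\in(0,1)$ and $\ell=\log(np/\delta)$. Suppose that*

$$\boxed{p\ \ge\ C\big(\Lambda^2\sqrt d\;\ell+\Lambda^2\ell^6/\mu+d\,\ell\big).}\tag{5}$$

*Then, with probability at least $1-\delta$, every solution of (2) satisfies*

$$\|\Psi^{-1}(q_t-q^*)\|_2\le12\Lambda\,e^{-\mu t/2}\,\|\Psi^{-1}(q_0-q^*)\|_2\qquad\text{for all }t\ge0.$$

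*On the same event, the bound holds for every rescaled reward $cr$ with $c\ge0$.*

For a fixed unit vector $v$, the error $Ev$ has size $p^{-1/2}$. The difficulty is that the iterates and their greedy policies depend on the neurons, and so may the initialization.

We split the error into a *flat* part, which is small but arbitrary, and a *sparse* part, which may be large but is close to a combination of few neurons. A sparse error can produce only a low-entropy set of trajectories. It therefore returns as a smaller sparse error, plus a flat error with gain $\Lambda/\sqrt p$. A flat error returns as a sparse one with the worst-case gain $\Lambda\sqrt{d/p}$. The product of these two gains is $\Lambda^2\sqrt d/p$.

The proof uses a ghost sample, Maurey's empirical method (Pisier, 1981; Barron, 1993) and chaining (Dudley, 1967).

### 3.3 Consequences for Q-learning

Substituting Lemma 3.1 in (5) gives a bound with no assumption on the MDP.

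**Corollary 3.3.** *If $\Sigma$ is nearly diagonal, the conclusion of Theorem 3.2 holds for any given MDP once*

$$\boxed{p\ \ge\ C\big(H^2(n/\sigma)^{3/2}\,\ell+\kappa H^3(n/\sigma)\,\ell^6\big).}$$

We can also train the hidden weights. Let $f_i(w)$ be the output on pair $i$ of a neuron with weights $w$, with $f_i$ twice continuously differentiable. Draw $w_1^0,\dots,w_p^0$ i.i.d. and set

$$q_\theta(i)=\frac\beta{\sqrt p}\sum_k\big(f_i(w_k)-f_i(w_k^0)\big),\qquad(K_k)_{ij}=\langle\nabla f_i(w_k^0),\nabla f_j(w_k^0)\rangle.$$

Large $\beta$ is the lazy regime of Chizat et al. (2019).

**Corollary 3.4.** *On the event of Theorem 3.2:*

*(i) If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, the values produced by the sampled algorithm (1) converge almost surely to $q^*$, from every initialization.*

*(ii) For all large enough $\beta$, the values of the network trained from $(w_k^0)$ by $\dot\theta=\beta^{-2}(\nabla q_\theta)^\top D(\mathcal Tq_\theta-q_\theta)$ converge exponentially to $q^*$.*

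## 4 The limits of overparameterization

### 4.1 The failure of universality

We return to a rank-one chain with uniform sampling, as in Thomas (2022). There is one action and $P=\mathbf 1e_1^\top$. For $\zeta\in\{\pm1\}^n$, let

$$w(\zeta)=1+\tfrac12\zeta_1\,\mathrm{sign}(\zeta_2+\dots+\zeta_n),\qquad\mathrm{sign}(0)=0.$$

A *reweighted sign neuron* is $\zeta/\sqrt{2w(\zeta)}$, where $\zeta$ has density $w$ relative to the uniform law. Its entries are bounded by $1$ and its kernel is exactly $I/2$. Taking $w\equiv1$ instead gives independent entries with the same kernel.

**Theorem 4.1** (The exponent $3/2$ is optimal). *On this chain:*

*(i) Use reweighted sign neurons, with $Cn\le p\le\gamma n^{3/2}/40$. With probability at least $1-Cn^{-1/2}$, the TD operator $\Phi^\top\Xi(I-\gamma P)\Phi$ has a negative eigenvalue. The expected TD update then diverges for every constant step size and almost every initialization.*

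*(ii) Use independent signs. The flow (2) is asymptotically stable with probability at least $1-CH\sqrt{n/p}-2e^{-n}$.*

The two models have the same infinite-width limit, yet one needs $\sqrt n$ times more neurons than the other. The cause is a bias of order $n/p$ in the resolvent of $K$, known in sketching as inversion bias (Dereziński et al., 2021). Off-policy bootstrapping multiplies this bias by $\|P\|=\sqrt n$.

### 4.2 Sampling that follows the values

Theorem 3.2 fixes $\xi$ before the neurons are drawn. This is necessary, even for independent entries.

**Theorem 4.2** (Value-dependent sampling).

*(i) Let $\Sigma$ be nearly diagonal and $p\ge CH^2(n/\sigma)^2\ell$. With probability at least $1-\delta$, every solution of (2) converges to $q^*$, simultaneously for all measurable $t\mapsto\Xi_t$ with diagonal entries in $[\xi_{\min},\xi_{\max}]$.*

*(ii) Fix $\gamma,\epsilon\in(0,1)$. Sample states uniformly and actions $\epsilon$-greedily with respect to the current $q$, and use independent sign features. There is a sequence of MDPs with at most two actions per state such that, if $p/n^{3/2}\to\infty$ and $p/n^2\to0$, then (2) has an exponentially diverging solution with probability tending to one.*

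In (ii), a greedy action is sampled more often, so its value grows faster and it stays greedy. The policy can thus hold about $n/2$ bits of information on the features forever. The diverging solution starts from a point that depends on the features.

## 5 Conclusion

For nearly diagonal kernels, with $H$, $\kappa$ and $\sigma$ fixed, the width that guarantees global convergence of Q-learning for every law of the neurons is $\tilde\Theta(n^{3/2})$ under fixed sampling. It is $\tilde\Theta(n^2)$ under value-dependent sampling.

Three questions remain open here: (i) the optimal dependence on $H$ and $\kappa$, (ii) the exact width for particular architectures such as Fourier features, since our $n^{3/2}$ lower bound uses a specially chosen law, and (iii) training outside the lazy regime.

# A Appendix: Proofs

Call $g\in\mathbb R^n$ a *gap vector* if it is nonnegative and vanishes on at least one action of each state. Define

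$$F_g(x)(s,a)=\gamma\sum_{s'}P(s'|s,a)\max_{a'}\big(x(s',a')-g(s',a')\big).$$

With $g^*(s,a)=\max_{a'}q^*(s,a')-q^*(s,a)$, we have $\mathcal T(q^*+x)-q^*=F_{g^*}(x)$. The reward $cr$ has gap vector $cg^*$. For $c>0$,

$$F_g(0)=0,\qquad F_{cg}(cx)=cF_g(x),\qquad\|F_g(x)-F_{g'}(x)\|_\infty\le\|g-g'\|_\infty.$$

A difference of two maxima lies between the smallest and the largest difference of their entries. Interpolating between those two actions gives a policy $\pi$, measurable in $(x,x')$, such that

$$F_g(x)-F_g(x')=\gamma P^\pi(x-x').\tag{6}$$

This is the linearization used by Lee & Lim (2026).

## A.1 Nearly diagonal kernels

*Proof of Lemma 3.1.* Write $\Sigma=\sigma(I+R)$. For later use, we assume only $\|R\|_{\infty\to\infty}\le1/(4H)$, and we let $\omega_i=\sigma D_{ii}\in[1/\kappa,1]$ vary in time.

In Definition 1, put $y=\sigma\Psi^{-1}v$. Then $\Psi v=(I+R)y$, so $\|y(0)\|_\infty\le2$, and

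$$\dot y_i=\omega_i(-y+M_ty+e)_i,\qquad M_t=\gamma P^{\pi_t}(I+R)-R,\qquad\|M_t\|_{\infty\to\infty}\le1-\tfrac1{2H}.$$

Let $\hat y=e^{\mu t}y$ and $\hat e=e^{\mu t}e$. By variation of constants, $\hat y_i(t)$ is a weighted average of $\hat y_i(0)$ and of past values of $\frac{\omega_i}{\omega_i-\mu}(M\hat y+\hat e)_i$. Also $\mu\le\omega_i/(4H)$. So the supremum $Y$ of $\|\hat y\|_\infty$ over any interval $[0,t_1]$ satisfies

$$Y\le\max\Big\{2,\ \frac{(1-\frac1{2H})Y+1}{1-\frac1{4H}}\Big\}.$$

Thus $Y\le4H$, and $\|\dot y\|_\infty\le9He^{-\mu t}$.

Since $R$ is symmetric, $\|R\|\le1/4$. Hence $\|v\|_2\le\sqrt{2n/\sigma}\,\|y\|_\infty$, and likewise for $\dot v$. This gives the stated $\Lambda$. Finally, $K_k\preceq nI\preceq(2n/\sigma)\Sigma$. $\square$

## A.2 Finite-width stability

We prove Theorem 3.2 in four steps. By (5), each of $\Lambda$, $d$ and $1/\mu$ is at most $p$, so its logarithm is at most $\ell$.

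### Step 1: a finite pool of neurons

Draw $M=p^2$ i.i.d. copies $S_1,\dots,S_M$ of $K_1$, with average $\bar\Sigma$. Let $K_k=S_{I_k}$ for independent uniform indices $I_k$. The indices are distinct with probability at least $1/2$. Given that they are distinct, $K$ has its original law. It therefore suffices to prove the theorem in this model, with failure probability $\delta/2$.

Apply (C1) to the pool, and then to the $K_k$ given the pool. Each of the following bounds fails with probability at most $\delta/8$, the second being conditional on a pool that satisfies the first:

$$\|\Psi^{-1}(\bar\Sigma-\Sigma)\Psi^{-1}\|\le C\sqrt{d\ell}/p,\qquad\|\Psi^{-1}(K-\bar\Sigma)\Psi^{-1}\|\le C\sqrt{d\ell/p}.\tag{7}$$

By (5), both right-hand sides are at most $1/4$. So (7) gives $\frac12\Sigma\preceq K\preceq\frac32\Sigma$.

From now on, fix a pool that satisfies the first bound. Put $S_0=\Sigma$ and define

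$$\mathcal C=\mathrm{conv}\bigcup_{m=0}^MS_m^{1/2}B_2,\qquad\mathcal U=\alpha B_\infty+\mathcal C,\qquad\alpha=C_1\Lambda\sqrt{\ell/p}.$$

The absolute constant $C_1\ge1$ is chosen in Step 4. The constants in Steps 2 and 3 do not depend on it. By (5), we may assume $p^{-1/2}\le\alpha\le1/2$.

The rows of each $S_m^{1/2}$ have norm at most $1$. Hence $\Psi B_2\subset\mathcal C\subset B_\infty$ and $\mathcal U\subset2B_\infty$. Both $\mathcal C$ and $\mathcal U$ are symmetric convex bodies that do not depend on the indices $I_k$.

### Step 2: the error on one vector

**Lemma A.1.** *Fix $v\in\mathbb R^n$ and $b\ge\ell$. Outside an event of probability $e^{-b}$, the inequality $K\preceq2\Sigma$ implies*

$$(K-\bar\Sigma)\Psi^{-1}v\in C\|v\|_2\big(\sqrt{\ell/p}\,B_\infty+\sqrt{b/p}\;\mathcal C\big).$$

*Proof.* Take $\|v\|_2=1$. Let $y=\Psi^{-1}v$ and $a_k=(y^\top K_ky)^{1/2}$. Then $K_ky\in a_k\mathcal C$ and $\mathbb Ea_k^2=y^\top\bar\Sigma y\le2$. Set $\tau=\sqrt{p/b}$.

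*Large terms.* If $K\preceq2\Sigma$, then $\frac1p\sum_ka_k1_{a_k>\tau}\le\frac1{p\tau}\sum_k a_k^2\le2/\tau$. So $\frac1p\sum_kK_ky\,1_{a_k>\tau}$ lies in $2\sqrt{b/p}\,\mathcal C$. Its expectation lies in the same set.

*Small terms.* Let $Y_k=K_ky\,1_{a_k\le\tau}$ and $Z=\sum_k(Y_k-\mathbb EY_k)$. Let $N$ be the norm with unit ball $\sqrt\ell B_\infty+\sqrt b\,\mathcal C$. Applying (C3) to the coordinates of $Z$ gives

$$\mathbb EN(Z)\le\mathbb E\|Z\|_\infty/\sqrt\ell\le C(\sqrt{p\ell}+\tau\ell)/\sqrt\ell\le C\sqrt p.$$

Following Yurinskii (1974), consider the Doob martingale of $N(Z)$. Its $k$-th increment is at most $N(Y_k)+\mathbb EN(Y_k)$ in absolute value, and $N(Y_k)\le\min(a_k,\tau)/\sqrt b$. The increments are thus bounded by $2\sqrt p/b$, and the total conditional variance is at most $8p/b$.

By (C3), $N(Z)\le\mathbb EN(Z)+5\sqrt p$ with probability at least $1-e^{-b}$. Dividing by $p$ and adding the large terms proves the lemma. $\square$

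### Step 3: the entropy of the reachable set

Let $T=\lceil2\log(4\Lambda)/\mu\rceil$, so that $T\le C\ell/\mu$ and $e^{\mu T}\le C\Lambda^2$. Let $\mathcal L$ be the set of functions $u:[0,T]\to\mathcal U$ such that $u(t)-u(s)\in|t-s|\,\mathcal U$ for all $s,t$.

Call $(g,z,u)$ *admissible* if $g=cg^*$ for some $c\ge0$, $z\in\mathcal U$ and $u\in\mathcal L$. Given such data, solve

$$\dot v=\Psi D\big(F_g(x)-x\big),\qquad x=\Psi v+e^{-\mu t}u,\qquad\Psi v(0)=z,\tag{8}$$

and put $\hat v=e^{\mu t}v$. Let $\mathcal V$ be the set of all vectors $\hat v(t)$ and $\dot{\hat v}(t)$, over $t\in[0,T]$ and admissible data. This set does not depend on the indices $I_k$.

The *entropy* of a set at radius $a$ is the logarithm of the least number of balls of radius $a$ that cover it.

**Lemma A.2.** *Solutions with admissible data satisfy $\|v(t)\|_2,\|\dot v(t)\|_2\le4\Lambda e^{-\mu t}$. For $2\alpha\le a\le1$, the Euclidean entropy of $\mathcal V$ at radius $C\Lambda a$ is at most $CT\ell^3/a^2$.*

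*Proof.* By (6), the difference of two solutions of (8) solves the system of Definition 1 with

$$e=e^{-\mu t}(\gamma P^{\pi_t}-I)(u-u')+F_g(x')-F_{g'}(x').$$

Hence, on $[0,T]$, both $\|v-v'\|_2$ and $\|\dot v-\dot v'\|_2$ are at most

$$\Lambda e^{-\mu t}\max\Big\{\|z-z'\|_\infty,\ 2\sup_s\|u(s)-u'(s)\|_\infty+e^{\mu T}\|g-g'\|_\infty\Big\}.\tag{9}$$

Comparing with the zero solution, which has data $(g,0,0)$, gives the first claim. For the second, we cover each argument in turn. Coverings of the data are in the supremum norm.

*Initial points.* For each $m$ there is an orthogonal matrix $O$ such that all entries of $S_m^{1/2}O$ are at most $C\sqrt{\ell/n}$ in absolute value. Indeed, a uniformly random $O$ works with positive probability, by concentration on the sphere and a union bound. Since $B_2$ lies in $\sqrt n$ times the $\ell_1$ ball, $\mathcal C$ lies in the convex hull of $2n(M+1)$ vectors of supremum norm at most $C\sqrt\ell$.

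Write a point of $\mathcal C$ as a convex combination of these vectors, and average $k$ independent draws from that combination. By Hoeffding's inequality, the expected error is at most $C\ell/\sqrt k$. Taking $k=\lceil C\ell^2/a^2\rceil$ and counting the possible averages shows that

$$\mathcal U\text{ has entropy at most }C\ell^3/a^2\text{ at every radius }a\ge2\alpha.\tag{10}$$

For $a\ge2$, a single ball suffices.

*Signals.* Expand $u\in\mathcal L$ in dyadic hat functions. The coefficients of generation $0$ are the values of $u$ at the integers. Those of generation $j\ge1$ are

$$u(t)-\tfrac12\big(u(t-2^{-j})+u(t+2^{-j})\big),$$

where $t$ is an odd multiple of $2^{-j}$. Generation $j$ has at most $2T2^j$ coefficients, all in $2^{-j}\mathcal U$. Its hat functions are nonnegative and sum to at most $1$.

Cover each coefficient of generation $j$ at radius $2^{-j/4}a$. This determines $u$ to within $Ca$. By (10), the total entropy is at most

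$$\sum_{j\ge0}2T2^j\cdot C\ell^32^{-3j/2}/a^2\le CT\ell^3/a^2.$$

*Gaps.* The first claim gives $\|x\|_\infty\le6\Lambda$. An action with gap at least $12\Lambda$ therefore never beats an action with zero gap. So replacing $g$ by $\min(g,12\Lambda)$ leaves the solution unchanged.

Each entry of $\min(cg^*,12\Lambda)$ is nondecreasing in $c$. After rounding down to multiples of $ae^{-\mu T}$, this vector takes at most $1+12\Lambda ne^{\mu T}/a\le e^{C\ell}$ values.

*Times.* Definition 1 with $v(0)=0$ and $t\to0$ shows that $\|\Psi D\|_{\infty\to2}\le\Lambda$. The function $x$ is $8\Lambda$-Lipschitz in the supremum norm, so $\dot v$ is $16\Lambda^2$-Lipschitz. It follows that $\hat v$ and $\dot{\hat v}$ are $C\Lambda^4$-Lipschitz. A time grid of mesh $a/\Lambda^3$ has at most $e^{C\ell}$ points.

Choose one representative in each nonempty cell of the product of these coverings. By (9) and $\dot{\hat v}=\mu\hat v+e^{\mu t}\dot v$, the resulting vectors cover $\mathcal V$ at radius $C\Lambda a$. $\square$

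### Step 4: closing the loop

We first show that, with the required probability,

$$E\,\mathcal V\subset\tfrac12\mathcal U.\tag{11}$$

Let $a_j=2^{-j}$, and let $J\le\ell$ be the last index with $a_J\ge2\alpha$. Take the nets of Lemma A.2 at the scales $a_1,\dots,a_J$, and the net $\{0\}$ at scale $a_0$. Every $v\in\mathcal V$ is then a telescoping sum

$$v=\sum_{j=1}^Jw_j+w,\qquad\|w_j\|_2\le C\Lambda a_j,\qquad\|w\|_2\le C\Lambda\alpha.$$

Here $w_j$ ranges over a fixed set of at most $\exp(CT\ell^3/a_j^2)$ vectors.

Apply Lemma A.1 to all these vectors, taking for $b$ a large enough multiple of $T\ell^3/a_j^2$. The total failure probability is at most $\delta/4$. When there is no failure and (7) holds,

$$(K-\bar\Sigma)\Psi^{-1}w_j\in C\Lambda a_j\sqrt{\ell/p}\,B_\infty+C\Lambda\sqrt{T\ell^3/p}\;\mathcal C.$$

The two remaining terms of $Ev$ are $(K-\bar\Sigma)\Psi^{-1}w$ and $(\bar\Sigma-\Sigma)\Psi^{-1}v$. We bound them with (7) and $\Psi B_2\subset\mathcal C$. Summing all terms gives

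$$Ev\in C_2\Lambda\sqrt{\frac\ell p}\,B_\infty+C_2\Big(\Lambda\sqrt{\frac{T\ell^5}p}+\Lambda\alpha\sqrt{\frac{d\ell}p}+\frac{\Lambda\sqrt{d\ell}}p\Big)\mathcal C,$$

where $C_2\ge1$ is absolute and independent of $C_1$.

Set $C_1=2C_2$, so that the first coefficient is $\alpha/2$. We have $\Lambda\alpha\sqrt{d\ell/p}=C_1\Lambda^2\sqrt d\,\ell/p$ and $T\le C\ell/\mu$. So (5), with a large enough constant, makes the second coefficient at most $1/2$. This proves (11). The total failure probability, including that of (7), is at most $\delta/2$.

Now take any solution of (2), for any reward $cr$. Define $v$ by (4) and put $u=e^{\mu t}Ev$. Then $v$ solves (8) with $g=cg^*$. Let $\|\cdot\|_{\mathcal U}$ be the norm with unit ball $\mathcal U$, and let

$$\varrho=\max\Big\{\|v(0)\|_2,\ \sup_{t\le T}\|u(t)\|_{\mathcal U},\ \sup_{t\le T}\|\dot u(t)\|_{\mathcal U}\Big\}<\infty.$$

We may assume $\varrho>0$. By homogeneity, $v/\varrho$ solves (8) with the admissible data $(g/\varrho,\Psi v(0)/\varrho,u/\varrho)$. Since $u=E\hat v$ and $\dot u=E\dot{\hat v}$, (11) shows that both suprema are at most $\varrho/2$. Therefore $\varrho=\|v(0)\|_2$.

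Lemma A.2 now gives $\|v(t)\|_2\le4\Lambda e^{-\mu t}\|v(0)\|_2$ on $[0,T]$. In particular, $\|v(T)\|_2\le e^{-\mu T/2}\|v(0)\|_2$. This holds for all initial points on one event, so we can restart at $T,2T,\dots$ and obtain

$$\|v(t)\|_2\le4\Lambda e^{-\mu t/2}\|v(0)\|_2\qquad(t\ge0).$$

Finally, $\Psi^{-1}(q-q^*)=\Psi^{-1}K\Psi^{-1}v$, and $\Psi^{-1}K\Psi^{-1}$ has its spectrum in $[\frac12,\frac32]$. Theorem 3.2 follows. $\square$

## A.3 Sampled updates and trained networks

*Proof of Corollary 3.4.* (i) We use Theorems 2.1 and 2.2 of Borkar & Meyn (2000). For these step sizes, they give almost sure convergence to the equilibrium under three conditions:

- The drift $h$ is Lipschitz, and its flow has a globally asymptotically stable equilibrium.
- The origin is asymptotically stable for the flow of $h_\infty(q)=\lim_{c\to\infty}h(cq)/c$.
- The noise is a martingale difference with conditional second moment $O(1+\|q_t\|_2^2)$.

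Multiply (1) by $\Phi$. The drift is $h(q)=K\Xi(\mathcal Tq-q)$, and $h_\infty$ is the drift for the zero reward. Theorem 3.2, with $c=1$ and $c=0$, gives the first two conditions. The third holds because the TD error grows at most linearly in $q$.

(ii) The values follow (2) with $K$ replaced by the current tangent kernel $K(\theta_t)$. This is a continuous function of $\theta_t$ that does not depend on $\beta$, and it equals $K$ initially.

Choose $t_0$ such that $12\Lambda e^{-\mu t_0/2}\le1/4$. The map $q\mapsto\mathcal Tq-q$ is globally Lipschitz and vanishes at $q^*$. By Grönwall's inequality, there is $\varepsilon_0>0$ with the following property. If a time-varying kernel stays within $\varepsilon_0$ of $K$, then $\|\Psi^{-1}(q-q^*)\|_2$ is at least halved over each interval of length $t_0$, and grows by a bounded factor within it.

Take a ball around the initial weights on which $\|K(\theta)-K\|\le\varepsilon_0$. Until $\theta_t$ leaves this ball, the error decays exponentially, so $\int\|\dot\theta\|_2\,dt=O(1/\beta)$. For large $\beta$ the weights therefore never leave the ball. $\square$

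## A.4 The failure of universality

*Proof of Theorem 4.1.* Rescaling the features does not affect stability, so take $\phi=\zeta/\sqrt{w(\zeta)}$. This vector is centered, isotropic and sub-Gaussian, and $\phi(i)^2\le2$ for all $i$. Write $K=I+W$. By (C2), $\|W\|\le C\sqrt{n/p}$ with probability at least $1-2e^{-n}$.

Suppose $K\succ0$ and $\mathrm{Re}\,\lambda\ge0$. The equation $K(\gamma P-I)x=\lambda x$ is equivalent to $x=\gamma x_1(\lambda I+K)^{-1}K\mathbf 1$. So $\lambda$ is an eigenvalue of $K(\gamma P-I)$ exactly when

$$\chi(\lambda):=\gamma\,e_1^\top(\lambda I+K)^{-1}K\mathbf 1=1.$$

(i) Since $\chi(\lambda)\to0$ as $\lambda\to\infty$, it suffices to show that $\chi(1)>1$. We use

$$(I+K)^{-1}K=\tfrac12I+\tfrac14W-\tfrac18W^2+\tfrac18W^3(2I+W)^{-1}.\tag{12}$$

Let $\nu=n^{3/2}/p$. When the constant in the statement is large, the range of $p$ is nonempty only for large $n$.

*The mean of the quadratic term.* Let $S=\zeta_2+\dots+\zeta_n$, and let $\mathbb E_0$ denote expectation under the uniform law. Given $|S|>0$, the product $\zeta_1S$ equals $|S|$ or $-|S|$ with equal probability. The corresponding values of $1/w$ are $2/3$ and $2$. Therefore

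$$\mathbb E\big[\|\phi\|_2^2\,\phi(1)\,\phi^\top\mathbf 1\big]=n\,\mathbb E_0\frac{1+\zeta_1S}{w}\le n\big(2-\tfrac23\mathbb E_0|S|\big)\le-\tfrac25n^{3/2}.$$

The last step uses Khintchine's inequality, $\mathbb E_0|S|\ge\sqrt{(n-1)/2}$. Since $\mathbb EW^2=\frac1p(\mathbb E\|\phi\|_2^2\phi\phi^\top-I)$, we get $\mathbb E\,e_1^\top W^2\mathbf 1\le-\frac25\nu$.

*Fluctuations.* Let $a_k=(\phi_k\phi_k^\top-I)e_1$ and $b_k=(\phi_k\phi_k^\top-I)\mathbf 1$. These vectors are centered, with $\|a_k\|_2^2\le Cn$, $\mathbb Ea_ka_k^\top\preceq2I$ and $\mathbb E\|b_k\|_2^2\le2n^2$. We have

$$e_1^\top W^2\mathbf 1=p^{-2}\sum_{k,l}a_k^\top b_l.$$

The diagonal part has variance at most $Cn^3/p^3$. Off-diagonal terms are uncorrelated unless they involve the same unordered pair. So the off-diagonal part has variance at most $2p^{-2}\mathbb E(a_1^\top b_2)^2\le8n^2/p^2$. The linear term $e_1^\top W\mathbf 1$ is centered, with variance at most $2n/p$.

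By Chebyshev's inequality, both $e_1^\top W\mathbf 1$ and $e_1^\top W^2\mathbf 1$ are within $\nu/20$ of their means, except with probability $C(p/n^2+1/n)\le Cn^{-1/2}$.

*Conclusion.* The last term of (12) contributes at most $\sqrt n\|W\|^3\le C\nu\sqrt{n/p}$ in absolute value. This is at most $\nu/160$ when $p/n$ is large enough. Hence

$$\chi(1)/\gamma\ge\tfrac12-\tfrac\nu{80}+\tfrac{7\nu}{160}-\tfrac\nu{160}>\tfrac\nu{40}\ge1/\gamma.$$

So $\chi(\lambda)=1$ for some $\lambda>1$. Then $-\lambda/n$ is an eigenvalue of $K\Xi(I-\gamma P)$, and thus of the TD operator. For every step size, the matrix of the expected update has an eigenvalue greater than $1$.

(ii) Let $\varepsilon=C\sqrt{n/p}$ be the bound from (C2). We may assume $\varepsilon\le1/2$, since otherwise the claim is empty. When $\|W\|\le\varepsilon$ and $\mathrm{Re}\,\lambda\ge0$,

$$(\lambda I+K)^{-1}K=\frac I{1+\lambda}-\frac\lambda{1+\lambda}\sum_{j\ge1}\Big(\frac{-W}{1+\lambda}\Big)^j.$$

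So $|\chi(\lambda)|\le\gamma(1+X)$, where $X=\sum_{j\ge1}|e_1^\top W^j\mathbf 1|$.

The law of $W$ is invariant under conjugation by diagonal sign matrices. Averaging over these signs gives

$$\mathbb E\big[(e_1^\top W^j\mathbf 1)^2\,1_{\|W\|\le\varepsilon}\big]=\mathbb E\big[\|W^je_1\|_2^2\,1_{\|W\|\le\varepsilon}\big]\le\varepsilon^{2j}.$$

By Markov's inequality, the event $\{\|W\|\le\varepsilon,\ X\ge1-\gamma\}$ has probability at most $2H\varepsilon$. If instead $\|W\|\le\varepsilon$ and $X<1-\gamma$, then $|\chi|<1$ on the closed right half-plane. $\square$

## A.5 Value-dependent sampling

*Proof of Theorem 4.2.* (i) Apply Hoeffding's inequality to each entry of $K$. With probability at least $1-\delta$,

$$\|K-\Sigma\|_{\infty\to\infty}\le Cn\sqrt{\ell/p}\le\sigma/(8H).$$

Then $\|K/\sigma-I\|_{\infty\to\infty}\le1/(4H)$. By (6), the error $x=q-q^*$ solves $\dot x=KD_t(\gamma P^{\pi_t}-I)x$. The argument of Section A.1, with $K$ in place of $\Sigma$ and $e=0$, shows that it decays exponentially.

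(ii) Take $m$ states with two actions each and one state with a single action, so $n=2m+1$. Call the pair of the last state $h$. All rewards are zero and all transitions lead to that state, so $\mathcal Tq=\gamma q_h\mathbf 1$. Let $\Phi$ have independent entries $\pm p^{-1/2}$, and write $K=I+W$.

In each two-action state $s$, let $a_s$ be the first action that maximizes $W_{h,(s,a)}$. Let $\mathbf 1_+$ be the indicator of the pairs $(s,a_s)$. Take $\eta=m+1$. While the actions $a_s$ are greedy, $D$ equals $1-\epsilon/2$ on them, $\epsilon/2$ on the other actions, and $1$ on $h$.

With probability tending to one,

$$\|W\|\le C\sqrt{n/p},\qquad\|W\mathbf 1\|_\infty+\max_{i\ne h}|(W\mathbf 1_+)_i|=o(1),\qquad(W\mathbf 1_+)_h\ge\frac m{4\sqrt p}.\tag{13}$$

The first bound is (C2).

For the second, fix $i\ne h$. The term of $(W\mathbf 1_+)_i$ from the state of $i$ is at most $\|W\|$ in absolute value. The rest is the inner product of row $i$ of $\Phi$ with a sum of other rows. That sum is independent of row $i$, and its squared norm is at most $n\|K\|$. Hoeffding's inequality and a union bound give $C\sqrt{n\log n/p}$. The same argument applies to every coordinate of $W\mathbf 1$.

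For the third, the $W_{h,i}$ with $i\ne h$ are independent averages of $p$ signs. The maximum of two of them has variance at most $2/p$, and mean at least $1/(2\sqrt p)$ by Khintchine's inequality. Chebyshev's inequality concludes.

For $\lambda\ge1$, define

$$G=D(\lambda I+D)^{-1},\qquad\bar y=\gamma G\mathbf 1,\qquad y=(I+GW)^{-1}\bar y,\qquad x(\lambda)=Ky.$$

Then $\lambda x=KD(\gamma\mathbf 1-x)$, and

$$x=\bar y+(I-G)W\bar y-(I-G)WGWy.$$

Since $\|y\|_2\le2\sqrt n/\lambda$, the last term has norm at most $Cn^{3/2}/(p\lambda)=o(1)/\lambda$. Moreover, $\bar y=c_1\mathbf 1+c_2\mathbf 1_++c_3e_h$, with all $c_i\in[0,1/\lambda]$ and $c_2\ge\gamma(1-\epsilon)/(4\lambda)$.

By (13), $|x_i-\bar y_i|=o(1)/\lambda$ for all $i\ne h$, uniformly in $\lambda\ge1$. So the actions $a_s$ are strictly greedy for every $x(\lambda)$.

Also by (13), $x_h(1)\to\infty$ as $n\to\infty$, because $m/\sqrt p\to\infty$. For fixed $n$, $x_h(\lambda)\to0$ as $\lambda\to\infty$. By continuity, $x_h(\lambda)=1$ for some $\lambda>1$. For that $\lambda$ we have $\mathcal Tx=\gamma\mathbf 1$, so $q_t=e^{\lambda t}x$ solves (2) under $\epsilon$-greedy sampling. $\square$
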